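# CONVERGENCE OF THE MARKOV CLUSTER MAP ON UNDIRECTED GRAPHS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** With expansion 2 and inflation 2, the Markov Cluster (MCL) algorithm iterates the map $F$ that squares a stochastic matrix, squares its entries, and rescales its columns. This iteration is shown to carry out arbitrary computations. From a two-counter machine one can compute a connected, simple, undirected graph whose random walk matrix $M$, with loops added, has the following property. If the machine halts, then $F^t(M)$ converges. Otherwise any two successive iterands differ by more than 1 in the column sum norm. Convergence of $F^t(M)$ is therefore undecidable, also for irreducible rational matrices that are diagonally positive semi-definite. No computable function of the number of nodes bounds the time at which successive iterands first become close, among the graphs for which they do. The results concern exact arithmetic without pruning. The graphs are very large and highly symmetric, and the limits obtained are fixed points of $F$ that are not idempotent.

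**Key words.** Markov clustering, undecidability, counter machine, stochastic matrix, heteroclinic network

**AMS subject classifications.** 68R10, 05C85, 03D35, 37C81

## 1. Introduction

The MCL algorithm of van Dongen [6, 7] clusters a graph by alternately squaring its random walk matrix and raising the entries to a power. It is widely used, notably for protein families [8]. In practice the iterands settle quickly, and a common stopping rule is to iterate until they no longer change.

Van Dongen proved local convergence near the usual limits. He conjectured global convergence for irreducible *diagonally positive semi-definite* (*dpsd*) input when both exponents are 2 [7, Conjecture 1]. The conjecture sets aside one class of inputs, built from *flip-flop* matrices, on which inflation exactly undoes expansion. Behind it lies a broader question: can the inputs on which the iteration settles be described?

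The present article shows that no algorithm can recognize them. With both exponents equal to 2, deciding whether the inflated iterands of an unweighted undirected graph converge is at least as hard as the halting problem (Theorem 6.3). Convergence here means convergence to any fixed point of $F$, flip-flop states included. Nothing is claimed about convergence to an idempotent matrix or about generic input.

There are three obstacles. First, the state space is compact, and the constants of a simulation can be prescribed only approximately. Counters are therefore stored in very small departures from symmetry, and every exact identity they need comes from a group action. Second, inflation doubles logarithms of ratios, so any balance between inequivalent nodes tends to be unstable. A feedback loop is built that cancels this instability. Third, the graph must supply its own clock and wiring, although all edges are undirected and the map is fixed.

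The article is organized as follows. Section 2 fixes notation. Section 3 constructs a smooth map that simulates a counter machine, and continues to do so under all small symmetric perturbations. Section 4 gives two approximation lemmas. Section 5 embeds the map in a system describing two columns of an iterand. Section 6 realizes that system by a graph. Open questions and related work are in section 7.

## 2. Preliminaries

Stochastic matrices are column stochastic, $\circ$ denotes entrywise products and powers, and $\|\cdot\|_1$ is the largest absolute column sum.

**Definition 2.1.** *The inflation operator $\Gamma_2$ squares every entry and rescales every column to sum 1. The* Markov Cluster map *is $F(M)=\Gamma_2(M^2)$. The* walk *of a symmetric nonnegative matrix is obtained by rescaling its columns to sum 1. The walk of a simple graph is the walk of its adjacency matrix plus the identity.*

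A matrix is *dpsd* if it is diagonally similar to a positive semi-definite matrix. If $M$ is a walk, then $F(M)$ is *dpsd* [7, section 4].

A *machine* has finitely many states and two counters, initially zero. A step inspects the state and which counters are zero. It then changes each counter by $-1$, $0$ or $1$, never below zero, and selects a new state. It is undecidable whether a given machine reaches its halting state [13].

**Definition 2.2.** *Let a finite group $G$ act on $\mathbb R^n$ by signed permutations. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be smooth and equivariant, and let $\mathcal K$ be compact, convex and invariant. Let $\mathbb B$ be the closed unit ball of a finite-dimensional normed space $E$ on which $G$ acts isometrically. An equivariant map $\Psi$ into $\mathbb R^n\times E$ is a $\delta$-model of $\Phi$ on $\mathcal K$ if*
$$(\xi,b)\mapsto\Psi(\xi,b)-(\Phi(\xi),0)$$
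*and its first two derivatives have norm less than $\delta$ on $\mathcal K\times\mathbb B$.*

Maximum norms are used on $\mathbb R^n$ and on products. The estimates of the next section do not depend on $E$.

## 3. Counting with symmetric maps

Fix a machine. It is first rewritten as a program for six *markers* $i^+,i^-$, where $i=0,1,2$. Each marker has a *depth*. The two markers with index $i$ form *register* $i$, with content
$$D_i=\operatorname{depth}(i^-)-\operatorname{depth}(i^+).$$
Registers 1 and 2 hold the counters, and register 0 holds a unit of measurement.

The control states of the program are called *flags*. In each flag, each marker has one of the colours *rise*, *stop*, *sink*, *fast*. Step $t=0,1,\dots$ of the machine becomes a *round* of three passes, over registers 0, 1, 2 in this order.

A pass starts in a *waiting flag*, where both markers of the register rise. When one arrives at depth zero, control moves to a *timing flag*, where only the other rises. When that one arrives, control moves to the waiting flag of the next register.

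All other markers sink, with one exception. In the timing flags of register 0, each counter $i$ that is to be changed has one fast marker. This is $i^-$ if the change equals $(-1)^t$, and $i^+$ otherwise.

The order of arrival reveals the sign of $D_i$. The program takes counter $i$ to be zero exactly when $(-1)^tD_i<0$. The flags record these results, the machine state and the parity of $t$. In the last timing flag of a round leading to the halting state, the colour rise is replaced by stop, and the successor is a special flag $*$.

Write $\pi_j(q)$ for the successor of flag $q$ when marker $j$ arrives. If $j$ has colour rise in $q$, then it has colour sink in $\pi_j(q)$.

The program is now made symmetric. Suppose it has $n_0$ flags besides $*$, and enlarge them to a set $Q$ of size $n_0^2+3n_0$. Call a *marker* any structure consisting of

- a colouring of $Q$ with $n_0^2$ rise flags and $n_0$ flags of each other colour, and
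- a map from the rise flags onto the sink flags whose fibres all have size $n_0$.

Each of the six original markers extends to such a structure. Choose one extension of each, and call these six *active*. Let $J$ be the set of all markers. The group $\operatorname{Sym}(Q)$ is transitive on the pairs $(q,j)$ of any given colour.

Put $r_j(q)=1,1,-2,-4$ for the colours rise, stop, sink, fast, and put $r_j(*)=-2$. Stop flags have successor $*$. Let $G$ be generated by $\operatorname{Sym}(Q)$ and the sign changes $\sigma_j:z_j\mapsto-z_j$. It acts on the vectors $\xi=(p,z)\in\mathbb R^{Q\cup\{*\}}\times\mathbb R^J$. The depth of marker $j$ is $-\log|z_j|$.

Choose computable smooth functions $\psi$ and $\chi$, both nondecreasing on $[0,\infty)$. The function $\psi$ vanishes exactly on $(-\infty,1/2]$ and equals 1 on $[3/4,\infty)$. The function $\chi$ is even, vanishes exactly on $[-1,1]$, and equals 2 outside $[-2,2]$. Let $\Phi$ be the time-one map of the equivariant system
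$$
\begin{aligned}
\dot p&=-\sum_q\psi(p_q)(p-e_q)+\sum_j\chi(z_j)\sum_{q:\,r_j(q)=1}p_q\,(e_{\pi_j(q)}-e_q),\\
\dot z_j&=z_j\sum_q\psi(p_q)\,r_j(q).
\end{aligned}
$$
The *box* of $q$ is the set $|p-e_q|\le1/10$, $|z|\le1/10$. There $\Phi$ multiplies $p-e_q$ by $e^{-1}$ and $z_j$ by $e^{r_j(q)}$.

If $r_j(q)=1$, the orbit leaving $(e_q,0)$ along the $z_j$-axis converges to $(e_{\pi_j(q)},0)$. Indeed, on this orbit $p=(1-s)e_q+se_{\pi_j(q)}$, with
$$\dot s=-\psi(1-s)s+(\psi(s)+\chi(z_j))(1-s),\qquad \dot z_j=z_j(\psi(1-s)-2\psi(s)).$$
Suppose $s\le1/2$ forever. Then $|z_j|$ is nondecreasing, it eventually exceeds 1, and $\dot s\ge(\chi(z_j)-\psi(1-s))/2$. If $z_j$ is bounded, then $\psi(1-s)$ is integrable. If not, then $\chi(z_j)=2$ eventually. Both cases give $s\to\infty$, a contradiction. So $s$ passes $1/2$, after which $s\to1$ and $z_j\to0$.

Let $\mathcal K_0$ be a cube centred at 0 with all boxes and connecting orbits in its interior. Put $\mathcal K=\mathcal K_0\cap\{|p_*|\le1/10\}$. Let $G^0$ be generated by the sign changes of the inactive markers.

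**Proposition 3.1.** *One can compute $\delta>0$, a $G^0$-fixed interior point $\xi^0$ of $\mathcal K$, and a compact set $\mathcal H\subset\mathcal K$ with the following properties.*

(a) *Let $\Psi$ be a $\delta$-model of $\Phi$ on $\mathcal K$, and let $(\xi,b)\in\mathcal K\times\mathbb B$ be $G^0$-fixed with $|\xi-\xi^0|<\delta$. If the machine does not halt, the orbit of $(\xi,b)$ stays in $\mathcal K\times\mathbb B$. If it halts, the orbit reaches $\mathcal H\times\mathbb B$.*

(b) *Every sequence with $\xi_0\in\mathcal H$ and $|\xi_{t+1}-\Phi(\xi_t)|<\delta$ stays in $\mathcal K_0$ and eventually has $p_*\ge9/10$.*

*Proof.* Constants, including those in $O(\cdot)$, depend only on $\Phi$. A large number $U$ is chosen first, and then a small $\delta\le e^{-3U}$.

*Passages.* For $r_j(q)=1$, consider the arcs $p=e_q$, $1/10\le|z_j|\le1/3$, with the other markers zero. By compactness there are $n_1$ and $\varepsilon_0>0$ with the following property. A sequence that starts within $\varepsilon_0$ of such an arc, and follows $\Phi$ with errors below $\varepsilon_0$, is inside the box of $\pi_j(q)$ after $n_1$ steps. Meanwhile it stays in $\mathcal K_0$, and in $\mathcal K$ if the colour is rise. Let $\mathcal H$ be the closed $\varepsilon_0$-neighbourhood of the stop arcs. Since $\Phi$ contracts the box of $*$, statement (b) follows.

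*Exact rates.* Let $q\in Q$. On the subspace fixed by all sign changes, $\Psi$ is a contraction over the box of $q$. It has a unique fixed point $x_q$ there, and $G$ permutes these points.

The derivative $D\Psi(x_q)$ preserves the $(-1)$-eigenspace $E_j$ of $\sigma_j$. On $E_j$ it is $O(\delta)$-close to the map $(z_j,b)\mapsto(e^{r_j(q)}z_j,0)$. It thus has a simple leading eigenvalue $e^{\hat r_j(q)}$, with $\hat r_j(q)=r_j(q)+O(\delta)$. By equivariance, **$\hat r_j(q)$ depends only on the colour of $(q,j)$**. Denote its values for rise, sink and fast by $\alpha,-\beta,-\gamma$.

*Depths.* For a state $x$ put $\zeta_j=(x-\sigma_jx)/2=(z_j,b_j)\in E_j$. For inactive markers it vanishes along the whole orbit. For active markers, one step multiplies $\zeta_j$ by the mean $A$ of $D\Psi$ over the segment from $\sigma_jx$ to $x$.

On $E_j$, the map $A$ is $O(\delta)$-close to $(z_j,b_j)\mapsto(cz_j,0)$, where $c>0$ is bounded away from 0 and $\infty$. The cone $|b_j|\le|z_j|$ is therefore invariant, and in this cone the depth changes by $O(1)$ per step. The initial depths will be at most $2U+O(1)$, so the orbit is in all six cones after one step.

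Consider a stay of $T$ steps in the box of $q$. Each active $|z_j|$ increases or decreases geometrically, so $\sum_t\sum_j|\zeta_j|=O(1)$. The projection of $x$ onto the subspace fixed by all sign changes contracts towards $x_q$, with a forcing term $O(\sum_j|\zeta_j|)$. Hence $\sum_t|x(t)-x_q|=O(1)$.

Moreover $A=D\Psi(x_q)+O(|x-x_q|)$. Apply the leading left eigenvector of $D\Psi(x_q)|_{E_j}$ to $\zeta_j$. In the cone the result is comparable to $z_j$, and its logarithm changes by $\hat r_j(q)+O(|x-x_q|)$ per step. Thus
$$\text{during the stay, the depth of }j\text{ changes by }-\hat r_j(q)\,T+O(1).\tag{3.1}$$

*Arithmetic.* Let $\xi^0$ have $p=e_q$ for the first waiting flag $q$. Give the markers $0^+,1^-,2^-$ depth $U$, and the other active markers depth $2U$.

Suppose that $|D_i|\ge U/2$ at the start of each pass over register $i$. By (3.1) and induction, every stay then lasts at least $U/5$ steps, and it ends with all markers except the arriving one at depth at least $U/4$. So each stay ends within $\varepsilon_0$ of an arc, and a passage to the prescribed flag follows.

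The timing stay of register $i$ lasts $|D_i|/\alpha+O(1)$ steps, during which the first marker sinks. The pass therefore replaces $D_i$ by $-\Lambda D_i+O(1)$, where $\Lambda=\beta/\alpha=2+O(\delta)$. In any other stay the two markers have the same colour, and $D_i$ changes by $O(1)$, unless one of them is fast.

Let $U_t=(-1)^tD_0$ at the start of round $t$, and put $\omega=(\gamma-\beta)/\alpha=2+O(\delta)$. A counter change $\iota$ adds $\iota\omega U_t+O(1)$ to $(-1)^tD_i$. Let $n_i(t)\le t$ be the value of counter $i$, and put
$$\Delta_t=(-1)^tD_i-(\omega n_i(t)-1)U_t$$
at the start of round $t$. Then $\Delta_0=O(1)$ and
$$U_{t+1}=\Lambda U_t+O(1),\qquad \Delta_{t+1}=\Lambda\Delta_t+O(1+t).$$
Hence $U_t=\Lambda^t(U+O(1))$ and $\Delta_t=O(\Lambda^t)$. At the start of the pass over counter $i$,
$$(-1)^tD_i=(\omega n_i(t+1)-1)U_t+O(\Lambda^t).$$
For large $U$ this has absolute value at least $U/2$, and it is negative exactly when the counter is zero. This closes the induction and proves (a).

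All constants come from bounds on derivatives of $\Phi$ and from finitely many finite orbit segments, so they are computable. ∎

## 4. Simulators and networks of squares

The data $\Phi,\mathcal K,\mathcal H,\delta$ are now fixed. The following property will be passed from one system to the next.

**Definition 4.1.** *A* simulator *is a smooth $G$-equivariant map $\Psi$, together with an integer $S\ge2$, an equivariant chart around $\mathcal K\times\mathbb B$, and continuous functions $m_0,\dots,m_{S-1}$ called* shares, *such that:*

(S1) *$\Psi^S$ is a $\delta$-model of $\Phi$ on $\mathcal K$.*

(S2) *Every point of $\mathcal H\times\mathbb B$ is attracted to one fixed point, at which $D\Psi$ has spectral radius less than 1.*

(S3) *$m_t(\Psi^tx)>3/4$ for $x\in\mathcal K\times\mathbb B$ and $0\le t<S$.*

For stochastic matrices, $m_t$ will be the mass that one fixed column puts on a set $\mathcal U_t$ of nodes. These sets will be pairwise disjoint.

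**Lemma 4.2.** *Let $\Psi$ be a simulator. Let $\Psi_N$ be equivariant maps in variables $(x,b_1,b_2)$, with $G$ acting linearly on $b_1$ and $b_2$. Suppose they converge in $C^2$, locally uniformly where $\Psi$ is defined, to a map*
$$(x,b_1,b_2)\mapsto(\Psi(x),\,0,\,\Xi(x,b_1)),$$
*and that their shares converge to those of $\Psi$. Then $\Psi_N$ is a simulator for large $N$. Its chart can be chosen to include any prescribed bounded set of values $(b_1,b_2)$.*

*Proof.* The $S$th iterate of the limit is $(\Psi^Sx,0,\Xi(\Psi^{S-1}x,0))$. Adjoin $b_1$ and $b_2$ to $E$, with invariant norms whose unit balls are large. Then the last component is $C^2$-small, so the limit is a simulator.

Conditions (S1) and (S3) are strict inequalities on compact sets. For (S2), some iterate maps $\mathcal H\times\mathbb B$ into the interior of a ball on which some iterate is a strict contraction into the interior. All these conditions persist. ∎

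Call additional variables $b$ *quadratic* if the extended map sends $(x,0)$ to $(\Psi(x),0)$ and its $b$-component is $O(|b|^2)$. Adjoining quadratic variables preserves simulators: substitute $b=b_1/N$ in Lemma 4.2.

Next let $I$ be a finite $G$-set, and add a fixed index $o$. A positive vector $u$ indexed by $I\cup\{o\}$ has *log-ratios* $y_i=\log(u_i/u_o)$. A *layer* is a map $u\mapsto(Wu)^{\circ2}$ between two such index sets. Here $W$ is nonnegative, rational and equivariant, and has no zero row.

**Lemma 4.3.** *Let a smooth equivariant map $\mathbb R^I\to\mathbb R^I$, a compact set and an accuracy be given. For every sufficiently large $S$, the map is approximated in $C^2$ on that set by the action on log-ratios of a composition of $S$ layers. The last two layers can be taken with $W$ the identity.*

*Proof.* Put $\hat u=u/\sum_iu_i$. Let $L$ be a real equivariant matrix whose row $o$ is zero. For large $k$ the matrix $W=\mathbf 1\mathbf 1^T+2^{-k}L$ is positive. This layer, followed by $k-1$ identity layers, produces the log-ratios
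$$2^k\log\bigl(1+2^{-k}(L\hat u)_i\bigr).$$
These converge in $C^2$ to $(L\hat u)_i$.

Regard the given map as a function of $\hat u$. Polynomials are $C^2$-dense on compact sets, and they are limits of divided differences of exponentials. So its components are approximated by finite sums $\sum_ac_{ia}e^{a\cdot\hat u}$. Averaging over $G$ makes this representation equivariant.

Use a first stage that produces the log-ratios $a\cdot\hat u-C$. These are linear in $\hat u$, because its entries sum to 1. Use a second stage with $L_{ia}=e^Cc_{ia}$ and $L_{io}=0$. The output is
$$\sum_ac_{ia}e^{a\cdot\hat u}\Big/\Bigl(1+\sum_ae^{a\cdot\hat u-C}\Bigr).$$
Take $C$ large, approximate both matrices rationally, and take $k$ large in both stages. The second $k$ may be any sufficiently large integer. ∎

To apply the lemma to $\Phi$, take $I=Q\cup\{*\}\cup(J\times\{\pm\})$, with $y_q=p_q$ and $z_j=(y_{j,+}-y_{j,-})/2$. The sums $y_{j,+}+y_{j,-}$ are put into $E$, and the map approximated is $(\Phi,0)$.

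## 5. A stable clock

Take a finite $G$-set of *cells*. Take a nonnegative matrix $T$ and nonnegative vectors $\lambda,\mu$, indexed by the cells and $G$-invariant, and an integer $m\ge2$.

A state is a pair of vectors $(a,k,g,\varphi)$ and $(h,H,f)$, each taken up to a positive factor. Here $\varphi$ and $f$ are indexed by the cells, and the other entries are scalars. In section 6 these vectors will be two columns of an iterand. Put
$$u=\frac1{a+(m-1)k+m\,\mu\cdot\varphi},\qquad \nu=u\,(a+(m-1)k),\qquad d=h+\mu\cdot f,\qquad s=\frac Hd .$$
One step of the system is
$$
\begin{aligned}
a'&=\Bigl(u(a^2+(m-1)k^2)+\frac{gh}{m^2d}\Bigr)^2, & h'&=((\nu+s)h)^2,\\
k'&=\Bigl(u(2ak+(m-2)k^2)+\frac{gh}{m^2d}\Bigr)^2, & H'&=(ugh+msH)^2,\\
g'&=((\nu+s)g)^2, & f'&=\bigl(Tf+\lambda\circ(sf+muh\varphi)\bigr)^{\circ2},\\
\varphi'&=\Bigl(T\varphi+\lambda\circ\Bigl(\nu\varphi+\frac{g}{m^2d}f\Bigr)\Bigr)^{\circ2}.
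\end{aligned}\tag{5.1}
$$
Unless stated otherwise, states are normalized by $a=1$ and $g=h$. This is maintained by dividing both new vectors by $a'$.

**Theorem 5.1.** *There are rational data for which (5.1) is a simulator and $\lambda_c\mu_c=0$ for every cell $c$. Its shares are distinct members of the family $h/d$, $\mu_cf_c/d$.*

The idea is that a pulse in $f$ travels round a ring and computes $\Phi$. Side branches make the pulse dictate $d$, and hence $s$, at each time. At four times in each period, $s$ is allowed to act. These four steps restore the pulse and cancel the unstable errors.

*Proof.* Choose $S\ge200$ and layers $W_1,\dots,W_S$ by Lemma 4.3, approximating $(\Phi,0)$ within $\delta/2$ over $\mathcal K_0$. Put
$$\rho=40S-60,\qquad\theta=2^{3-S},\qquad m=R^{3\rho},$$
where $R$ is a large $2^S$th power of an integer. Time is counted modulo $S$. Call the times $S-6,S-4,S-3,S-1$ *events*, and the other times *idle*.

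*The data.* The *ring* has levels $0,\dots,S-2$. Level $j$ is a copy of the index set reached after $j$ layers. On the ring let $T=\operatorname{Diag}(\tau)^{-1}\Sigma$, where $\tau=R^{-20j}$ on level $j$ and $\Sigma$ is the symmetric matrix with
$$f^T\Sigma f=\sum_{j=1}^{S-2}R^{-20j}\sum_{c\in\text{level }j}\bigl(R^5(W_jf_{j-1})_c+R^{-5}f_c\bigr)^2+R^{-\rho/2}\sum_i(f_{S-2,i}+f_{0,i})^2.$$
Thus $T$ carries level $j-1$ to level $j$ by $W_j$. It carries level $S-2$ to level 0 with coefficient $R^{-\rho/2}$. All its other entries are $O(R^{-10})$ and are called *weak*.

Append the following cells. Each receives its parent with coefficient 1 in $T$, and receives nothing else.

- A chain $e_1,\dots,e_{2S-2}$, in which $e_1$ has parent $(0,o)$ and $e_j$ has parent $e_{j-1}$.
- A cell $c_1$ with parent $e_{S-7}$, and a cell $c_2$ with parent $c_1$.
- A cell $c_3$ with parent $(S-2,o)$.

Finally append a *trap* $\infty$, with $(Tf)_\infty=f_\infty+\frac12f_{0,*}$.

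Let $\lambda=R^{\rho+1}$ on level 0, $\lambda=R$ on $c_1$, and $\lambda=0$ elsewhere. The table below gives the intended exponents of $R$. Each cell named in it has $\mu$ equal to the power of $R$ listed under $d$. All other cells have $\mu=0$, including the trap for the moment.

| time $t$ | leading term of $d$ | $h$ | $H$ | $d$ | $s$ |
|---|---|---|---|---|---|
| $S-6$ | $h$ | $-1$ | $-2$ | $-1$ | $-1$ |
| $S-4$ | $c_2$ | $-4$ | $-8$ | $-3$ | $-5$ |
| $S-3$ | $e_{S-3}$ | $-8$ | $6\rho-26$ | $6\rho-34+\theta$ | $8-\theta$ |
| $S-1$ | $c_3$ | $-4\theta$ | $-8\theta$ | $1-8\theta$ | $-1$ |
| idle | $e_{S+t}$ | see below | $\le21\rho$ | $48\rho$ | $\le-27\rho$ |

The exponent of $h$ is $-2^{t+6-S}$ for $0\le t\le S-3$, and $-2\theta$ for $t=S-2$.

*Scales.* The following entries of $f$ are *due* and have order 1:

- level $j$ at time $j$, and $e_j$ at time $j$ modulo $S$;
- $c_1$ at times $S-6$ and $S-5$, and $c_2$ at times $S-5$ and $S-4$;
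- $c_3$ at time $S-1$.

Level 0 is also due at time $S-1$, with order $R^{-\rho}$. The variable $h$ is always due, and $H$ is due at events. All other variables except $f_\infty$ are *stray*, with the following scales.

- On level $j$, the scale of $f$ is $R^{-\min(l^2,3\rho)}$, where $l=(t-j)\bmod S$ is the *lag*. The cell $c_3$ counts as level $S-1$. Exceptionally, level 1 at lag $S-1$ has scale $R^{-7\rho/4}$.
- On $e_j$ the scale of $f$ is $R^{-(3/2)^j}$, and on $c_1,c_2$ it is $R^{-30}$.
- The scale of $k$ and $\varphi$ is $R^{-9\rho}$, except that $\varphi$ has scale $R^{-3\rho(3+j)}$ on $e_j$.
- At idle times the scale of $H$ is $R^{21\rho}$.

Divide every variable by its scale. The claim is that, as $R\to\infty$, each step converges with all derivatives, locally uniformly for positive due variables. In the limit, stray variables have no influence and are mapped to zero. The equations are built from monomials times powers of $R$, so it suffices to compare exponents.

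*The first vector and $d$.* Since $(3/2)^{S-7}>50\rho$, and lags from $S-6$ to $S-1$ have $l^2\ge3\rho$, the term named in the table dominates $d$. Also $mk$ and $m\,\mu\cdot\varphi$ tend to zero. Hence $u,\nu,a'\to1$, and $k'=O(R^{-12\rho})$.

The terms containing $\lambda$ in the equation for $\varphi$ are $O(R^{1-5\rho})$, so their squares are $o(R^{-9\rho})$. Along the chain the exponent of $\varphi$ doubles, which exceeds what its scale requires. In the equation for $f$, the term $\lambda muh\varphi=O(R^{1-5\rho})$ is negligible.

*The variables $h$ and $H$.* One has $h'\sim h^2$, except that $h'\sim(sh)^2$ at time $S-3$. At idle times $msH=O(R^{-3\rho})$, so $H'\sim h^4$. At time $S-4$ one has $H'\sim(msH)^2$. After every event $H=O(R^{18\rho})$. These relations reproduce the table.

*The ring.* A forward step keeps the lag and doubles the exponent. The exceptional lag $S-1$ on levels 0 and 1 is covered by $2\rho>7\rho/4$ and $7\rho/2>3\rho$. The step from level $S-2$ to level 0 produces the due value of order $R^{-\rho}$ at lag 0, and may be counted as weak at other lags.

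A weak term raises the lag by at most 3, and
$$2(l^2+10)>(l+3)^2\quad\text{for all }l.$$
If the lag wraps round, the new lag is at most 2. So weak terms are negligible. This includes the due value of order $R^{-\rho}$, whose weak inputs have scale $R^{-3\rho}$.

Consider the term $\lambda sf$ on level 0. At idle times its coefficient is weak. At the first three events the term is $O(R^{9-2\rho})$, so its square is $o(R^{-3\rho})$. At time $S-1$ one has $\lambda s\asymp R^\rho$, and the pulse returns to order 1.

*The appended cells.* Stray exponents double along the chain, and $2>3/2$. On $c_1$, the coefficient $\lambda s$ has order 1 at time $S-6$. It is negligible at idle times and is always $O(R^9)$. Since $2(30-9)>30$, the scales of $c_1$ and $c_2$ are respected. The cell $c_3$ is reached by a forward step. This proves the claim.

*The limiting period map.* Work with the rescaled variables. Let $h_0$ and $\ell_0$ be the values of $h$ and $f_{0,o}$ at time 0, and put $A=h_0^{2^{S-6}}$ and $B=\ell_0^{2^{S-6}}$.

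At time $S-6$ one has $s=A$ and $f_{c_1}=B$. At time $S-4$, therefore, $d=(AB)^4$, $H=A^8$ and $s=A^4B^{-4}$. At time $S-3$, $H=A^{24}B^{-8}$, $d=B^8$ and $h=A^8$. So $h=(A^2/B)^{32}$ at time $S-2$.

At time $S-1$ one has $d=f_{c_3}=f_{0,o}$. The new value of $f_{0,o}$ is thus $H^2$. Over a full period,
$$h_0\mapsto(h_0^2/\ell_0)^{2^{S+1}},\qquad \ell_0\mapsto(h_0^2/\ell_0)^{2^{S+2}},\qquad f_{e_S}\mapsto\ell_0^{2^S}.\tag{5.2}$$
In logarithms this map is linear and **nilpotent**, since the image satisfies $\ell_0=h_0^2$. Choose a norm in which it has operator norm below $\delta/2$, and whose unit ball forces $|\log\ell_0|\le1/20$.

The log-ratios of level 0 are mapped by the network of Lemma 4.3. Its last two layers are the closing of the ring and the step at time $S-1$. The trap evolves by
$$f_\infty\mapsto\bigl(f_\infty+\tfrac12\ell_0e^{p_*}\bigr)^{2^S}.$$
For $|p_*|\le1/10$ and $|f_\infty|\le1/10$, the base is below $7/10$ in absolute value. So this map is $C^2$-small if $S$ was chosen large enough.

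Put into $E$ the logarithms in (5.2), the rescaled stray variables, and $10f_\infty$. For large $R$, conditions (S1) and (S3) hold. Apart from $f_\infty$, which so far influences nothing, the approximation holds over all of $\mathcal K_0$. Fix such an $R$.

*Halting.* Now give the trap a small $\mu_\infty>0$. This preserves (S1) and (S3). Choose $\vartheta>0$ such that the bounds just proved, for the values of the variables, survive adding any number in $[-\vartheta,\vartheta]$ to $d$ at each step.

Start in $\mathcal H\times\mathbb B$. If $\mu_\infty f_\infty\le\vartheta$ forever, then Proposition 3.1(b) eventually gives $\frac12\ell_0e^{p_*}>1.1$. From then on $f_\infty'\ge0.99f_\infty^2$, and $f_\infty$ is unbounded. So there is a first time at which $\mu_\infty f_\infty>\vartheta$.

One step later $f_\infty\ge0.99\,\vartheta^2/\mu_\infty^2$. Increasing $d$ preserves the upper bounds on $k$ and $\varphi$, and the bound $g\le1/4$. Let $Y$ be the maximum of 1 and the entries of $(h,H,f)$ other than $f_\infty$. At this time $Y\le C$, where $C$ denotes constants independent of $\mu_\infty$.

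Put $\varepsilon=Y/(\mu_\infty f_\infty)$. Let $\varsigma$ be the maximum of $4g$ and the rescaled $k,\varphi$. At this time $\varepsilon\le C\mu_\infty$ and $\varsigma\le1$. The second vector enters the equations for the first only through ratios bounded by $\varepsilon$, because $\lambda_\infty=0$. As long as $\varepsilon,\varsigma\le1$, (5.1) gives $Y'\le CY^2$, and hence
$$\varepsilon'\le C\mu_\infty\varepsilon^2,\qquad\varsigma'\le\varsigma^2/2+C\varepsilon.$$
For small $\mu_\infty$ both quantities tend to zero.

The state therefore converges to the pair of vectors supported on $a$ and on $f_\infty$. Use the chart $a=f_\infty=1$ at this fixed point. Every other coordinate of the image is then the square of a function vanishing there, so the derivative is zero. This proves (S2). ∎

Call data *realizable* if $T=\operatorname{Diag}(\tau)^{-1}\Sigma$ and $\mu_c=\tau_c/\lambda_c$, with $\tau,\lambda$ positive, rational and invariant. The form $\Sigma$ must be a positive rational combination of squares of nonnegative rational linear forms, with the terms permuted by $G$.

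**Corollary 5.2.** *Some realizable data make (5.1) a simulator.*

*Proof.* The matrix $T$ on the ring has the required form. Add the other cells one at a time, parents first. If $c$ receives $c'$ with coefficient $w$, add $\tau_c(Cwf_{c'}+f_c/C)^2$ to the form. Take $C$ large and then $\tau_c$ small. For the trap also add $\tau_\infty f_\infty^2$. This approximates $T$ arbitrarily well.

Now multiply $\Sigma$ and $\tau$ by a common small factor. Since $\lambda_c\mu_c=0$, there are positive rationals close to $\lambda_c$ and $\mu_c$ with product $\tau_c$. Apply Lemma 4.2 with no additional variables. ∎

## 6. Realization by graphs

Let a group $\mathcal A$ act on a finite set $V$. Suppose $V$ is partitioned invariantly into *bundles*, each contained in an orbit. Let $\Theta$ be the diagonal matrix whose entry at $v$ is the reciprocal of the size of its bundle. On $\mathcal A$-invariant stochastic matrices define
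$$F_\Theta(M)=\Gamma_2(M\Theta M).$$

Pad each bundle with numbered dummy slots to a common size $\kappa\ge2$. Let $V_N$ consist of the bundles together with an injective labelling of their slots by $\{1,\dots,N\}$. A given element of $V$ carries a given label in $L=(N-1)!/(N-\kappa)!$ nodes of $V_N$.

Two nodes are *linked* if some label occupies a genuine slot in both. They are *simply linked* if, in addition, they have no other common label. For large $N$, the orbits of $\mathcal A\times\operatorname{Sym}(N)$ on pairs of nodes are indexed independently of $N$. An invariant stochastic matrix on $V_N$ is described, up to column scaling, by the following entries in a column with bundle $B$:

- $M_{vv'}/(|B|L)$ for a pair simply linked through $v$ and $v'\in B$, with $M$ stochastic;
- $b_2/L$ for other linked pairs, with one coordinate per orbit;
- $b_1/(N^{3/2}L)$ for unlinked pairs, with one coordinate per orbit.

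**Lemma 6.1.** *In these coordinates, $F$ converges locally in $C^2$ to a map of the form $(M,b_1,b_2)\mapsto(F_\Theta(M),0,\Xi(M))$ as $N\to\infty$. In the limit, the simply linked entries carry all the mass of a column.*

*Proof.* Within a column, the three kinds of entries have total mass $1+O(1/N)$, $O(1/N)$ and $O(N^{-1/2})$.

Consider an entry of the square, in row $w$ and column $w'$. Take a label that occupies genuine slots $v$ of $w$ and $v'$ of $w'$. The intermediate nodes linked to both through this label alone contribute
$$\frac{(M\Theta M)_{vv'}}{|B|L}\,(1+o(1)).$$
Any other intermediate node linked to both has two prescribed labels. There are $O(L/N)$ of these, and they contribute $O(1/(NL))$. Paths with an unlinked step contribute $O(N^{-3/2}/L)$.

After entrywise squaring and normalization, unlinked entries are $O(1/(N^2L))$. So the new $b_1$ tends to zero, and the new $b_2$ tends to a function of $M$. The sum $\sum_v(M\Theta M)_{vv'}^2$ is the same for all $v'\in B$, because $B$ lies in an orbit. Hence the new simply linked coordinates tend to $\Gamma_2(M\Theta M)$.

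All counts are polynomials in $N$. The map is thus rational in the coordinates and $N^{-1/2}$, and regular at $N^{-1/2}=0$. So its derivatives converge as well. ∎

A symmetric invariant weight matrix $A$ on $V$ has a symmetric *lift* to $V_N$. It has weight $A_{vv'}$ on simply linked pairs and zero elsewhere. The walk of the lift has $b_1=b_2=0$, and its coordinate $M$ is the walk of $A$.

**Proposition 6.2.** *There is a finite set of nodes, with a permutation group normalized by an action of $G$, such that $F$ is a simulator on the invariant stochastic matrices. Its shares are the masses of one column on disjoint sets. Moreover, some positive, rational, symmetric, invariant matrix has a walk satisfying the hypotheses on $(\xi,b)$ in Proposition 3.1(a).*

*Proof.* Take the data of Corollary 5.2. Large integers $K$, $Z$ and $N$ will be chosen in this order.

*An averaging operator.* Put
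$$v_c=(K\lambda_c)^2,\qquad n_c=\frac{Km^2\tau_c}{\lambda_c^3},\qquad P_{c'c}=\frac{\lambda_{c'}T_{c'c}}{K\lambda_c^2}.$$
For large $K$, the row sums of $P$ are less than 1. Realizability gives
$$n_{c'}P_{c'c}=\frac{m^2\Sigma_{c'c}}{\lambda_{c'}^2\lambda_c^2}=\sum_\ell w_{c'\ell}w_{c\ell},\qquad w_{c\ell}\ge0,$$
where $\ell$ indexes the squares in $\Sigma$. Call these indices *links*. The numbers $\epsilon_{c\ell}=w_{c\ell}\sum_{c'}w_{c'\ell}$ are rational, and $\sum_\ell\epsilon_{c\ell}<n_c$.

Add one more link that takes up the remainder of every $n_c$. Add a *dump* cell of size $Z$, lying entirely in this link. After multiplying by a common denominator $D_0$, one obtains a finite $G$-set $\Omega$. It is partitioned both into cells and into links, with intersections of size $D_0\epsilon_{c\ell}$.

Averaging over links and then over cells is an operator $P^Z$ on functions of the cells. On the original cells, $P^Z=P+O(1/Z)$. The coefficients with which the dump receives those cells are $O(1/Z)$.

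*The environment.* Let $\mathsf C$ and $\mathsf L$ be the subgroups of $\operatorname{Sym}(\Omega)$ preserving every cell and every link, respectively. Take $V=\mathcal A=\operatorname{Sym}(\Omega)$, acting by left multiplication, with bundles $\sigma\mathsf C$. The group $G$ acts by right multiplication. Here $\Theta$ is scalar, so $F_\Theta=F$.

Let $\Pi$ average over the cosets $\sigma\mathsf L$. Invariant matrices are convolutions, and $F(\Pi)=\Pi$. The deviation $M-\Pi$ is a quadratic variable. Indeed, to first order its effect on the convolution square is constant on $\mathsf L$, while entries outside $\mathsf L$ are squared by inflation.

Call $V_N$ the *environment*, with $N$ a multiple of $|\Omega|$. For $\omega\in\Omega$, assign to a node with bundle $\sigma\mathsf C$ the cell containing $\sigma^{-1}\omega$. These cells are exactly the orbits of the stabilizer of $\omega$ in $\mathcal A\times\operatorname{Sym}(N)$. Cell $c$ has $N_Yn_c$ nodes, where $N_Y=D_0|V_N|/|\Omega|$. For $M=\Pi$, the environment acts on functions of the cells by $P^Z$ in the limit $N\to\infty$.

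*The gadgets.* For each $\omega$ add a *gadget*. It has classes $X_1,\dots,X_m$ of $N_X=KmN_Y$ nodes each, and a class $Y$ of $N_Y$ nodes. Up to scaling, its columns have the following entries.

| column in | rows in $X_i$ | rows in $X_{i'}$, $i'\ne i$ | rows in $Y$ | rows in cell $c$ |
|---|---|---|---|---|
| $X_i$ | $K^2a$ | $K^2k$ | $K^2g$ | $v_c\varphi_c$ |
| $Y$ | $K^2h$ | $K^2h$ | $K^2m^2H$ | $v_cf_c$ |

Entries in the dump are written as $Z^{-3/2}$ times a coordinate. For now, different gadgets are not joined, and environment columns have no entries in gadgets. Iterate $M\mapsto\Gamma_2(M\Theta M)$, where $\Theta$ now equals $1/K$ on the $X$-nodes and 1 elsewhere.

First ignore the dump, and let the environment act by $P$. The two column sums are
$$N_XK^2\Bigl(a+(m-1)k+m\,\mu\cdot\varphi+\frac g{Km}\Bigr),\qquad mN_XK^2\Bigl(h+\mu\cdot f+\frac HK\Bigr).$$
Also $(P(v\circ f))_c=\sqrt{v_c}\,(Tf)_c$ and $v_c/K=\sqrt{v_c}\,\lambda_c$. Multiplying out gives exactly (5.1), with the two bracketed expressions in place of $1/u$ and $d$. As $K\to\infty$ this converges to (5.1). The shares become the masses of a $Y$-column on the $X$-nodes of its gadget or on single cells.

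Fix $K$ by Lemma 4.2, and restore the dump. Its mass is $O(Z^{-1/2})$. Its entries after expansion are $O(1/Z)$, so its new coordinates are $O(Z^{-1/2})$. Lemma 4.2 fixes $Z$. Next adjoin the quadratic variable $M-\Pi$. Lemmas 6.1 and 4.2 then fix $N$.

*Removing $\Theta$.* Take $K$ disjoint copies of the node set just constructed. Enlarge the group by the permutations of the copies. Also include the permutations of the classes $X_i$ in a gadget, and those of the nodes in a class, acting on all copies at once.

Invariant matrices now have four further kinds of coordinates:

- entries between copies;
- entries between gadgets;
- entries of environment columns in gadgets;
- an excess of the diagonal within a class.

All are quadratic. For the first three, expansion produces $O(|b|)$ in the positions concerned, and inflation squares it. The last is a multiple of the projection onto vectors with zero class sums, and expansion squares it.

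Let the $K$ copies of each $X$-node form a bundle, and let all other bundles be singletons. The associated $\Theta$ is the one used above. A second application of Lemmas 6.1 and 4.2 shows that $F$ itself is a simulator on the resulting node set.

*The initial matrix.* Take the state $(\xi^0,0)$ of (5.1). It has $g=h$, so the table defines symmetric weights within each gadget. Join gadgets to the environment symmetrically, with the weights in the last column of the table. Give the environment the lift of $\Pi$, multiplied by a large constant.

As this constant grows, the coordinates of the walk tend to $(\xi^0,0)$. Take $K$ copies and lift again. Finally, replace each distinct weight by a nearby positive rational. This preserves symmetry and invariance, including invariance under $G^0$. ∎

**Theorem 6.3.** *From a machine one can compute a connected simple undirected graph whose walk $M$ has the following properties.*

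(i) *If the machine halts, then $F^t(M)$ converges.*

(ii) *If it does not halt, then $\|F^{t+1}(M)-F^t(M)\|_1>1$ for every $t\ge0$.*

*Proof.* Let $A$ be the matrix of Proposition 6.2, on a node set $V$. Scale it so that its entries lie in $\{1/D,2/D,\dots,1\}$. Take a large prime $q\equiv-1\pmod D$, and divide the $q+1$ directions of $\mathbb F_q^2$ into $D$ equal classes.

For $1\le i\le D$, let $C_i$ be the adjacency matrix of the relation "$x-y$ is nonzero and has a direction in class $i$". Let $C_0$ be the identity. Define a graph on $V\times\mathbb F_q^2$ by joining $(v,x)$ and $(v',y)$ when $(C_i)_{xy}=1$ for some $1\le i\le DA_{vv'}$. It is simple, undirected and connected.

For $x\ne y$ and $i,j\ge1$, the entry $(C_iC_j)_{xy}$ is obtained by intersecting lines through $x$ with lines through $y$. It depends only on $i$, $j$ and the class of $x-y$, and it is a polynomial in $q$ of the form $q^2/D^2+O(q)$. For $x=y$ it equals $(q^2-1)/D$ if $i=j$, and zero otherwise. Hence $F$ preserves the stochastic matrices of the form
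$$q^{-2}\sum_{i=0}^DM^{(i)}\otimes C_i,$$
with each $M^{(i)}$ invariant.

Use the coordinates $\bar M=D^{-1}\sum_{i\ge1}M^{(i)}$, $b_1=(M^{(i)}-\bar M)_{i\ge1}$ and $b_2=M^{(0)}$, with columns scaled so that $\bar M$ is stochastic. The counts show that, as $q\to\infty$, $F$ converges to a map $(F(\bar M),0,\Xi(\bar M,b_1))$. The convergence is in $C^2$, by rationality in $1/q$.

For the walk of the graph, $\bar M$ is the walk of $A$. The coordinates $b_1,b_2$ are $G^0$-fixed and do not depend on $q$. By Lemma 4.2, for large $q$ the map $F$ is a simulator, and this walk is a starting point as in Proposition 3.1(a).

If the machine halts, the orbit reaches $\mathcal H\times\mathbb B$ and converges by (S2). Otherwise it lies in $\mathcal K\times\mathbb B$ at every multiple of $S$. By (S3), one fixed column then puts mass more than $3/4$ on disjoint sets at any two successive times. This gives (ii).

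It remains to check effectiveness. The data of Proposition 3.1 are computable. All later choices are integers or rationals, including the norms used in the charts. As in the proof of Lemma 4.2, their success is certified by finitely many strict inequalities between computable functions on computable compact sets. Such inequalities can be verified in finite time when they hold. Suitable choices exist, so an exhaustive search finds them. ∎

**Corollary 6.4.** *Consider the exact iteration of $F$, and fix $0<\varepsilon\le1$.*

(a) *It is undecidable whether $F^t(M)$ converges, both for walks of connected simple graphs and for irreducible rational stochastic dpsd matrices.*

(b) *For the same inputs, it is undecidable whether $\|F^{t+1}(M)-F^t(M)\|_1<\varepsilon$ for some $t$.*

(c) *Among connected simple graphs for which $F^t(M)$ converges, the least such $t$ is not bounded by any computable function of the number of nodes.*

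*Proof.* For graphs, (a) and (b) follow from Theorem 6.3. For *dpsd* input, replace $M$ by $F(M)$, which is irreducible and rational. A bound as in (c) would decide halting: run that many iterations in rational arithmetic on the graph of Theorem 6.3. ∎

*Remark.* The limits in Theorem 6.3(i) are not idempotent. In the limit, an $X$-column has almost no mass on unlinked nodes. After expansion it has a fraction close to $1-1/K$ there. The limits are flip-flop states in the terminology of [7].

## 7. Conclusions, further research, and related research

No algorithmically recognizable list of exceptions separates the undirected graphs on which $F^t(M)$ converges from those on which it does not. This holds with both exponents equal to 2, and restricting to *dpsd* input does not help. The construction depends on exact symmetry, and three questions remain.

(i) Does $F^t(M)$ converge to an idempotent matrix for almost every walk $M$, in every dimension?

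(ii) Is it decidable whether $F^t(M)$ converges to an idempotent matrix? The environment in section 6 survives the halting of the machine, so Theorem 6.3 does not answer this.

(iii) What is the least number of nodes for which convergence is undecidable on rationally weighted graphs, if there is one?

The closest earlier work is van Dongen's analysis of local convergence, flip-flop states and *dpsd* iterands [6, 7]. I know of no earlier undecidability result for MCL. An appendix of [12] argues by Birkhoff contraction that the unpruned iteration converges for every primitive matrix. The matrices in Theorem 6.3(ii) are primitive and contradict that assertion.

Undecidability in dynamical systems is a classical subject; see [14], and [4] for robust simulation. Andrade, Frongillo and Piliouras proved that replicator dynamics in matrix games is Turing complete [1]. Chazelle found chaos and extremely slow mixing in Markov chains whose transitions depend on the current distribution [3]. In those settings the payoff matrix or the transition rule is part of the design. Here only the graph can be chosen.

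Several ingredients have known antecedents. Heteroclinic connections that persist because of symmetry are familiar from Guckenheimer and Holmes [9]. Ashwin and Borresen used such networks for finite computations [2]. The enlargement of the program in section 3 is in the spirit of Hrushovski's extension of partial isomorphisms [11]. Lemma 4.3 is a version of universal approximation with derivatives [10], adapted to nonnegative weights and squaring. The cancellation (5.2) is an instance of deadbeat control, and the matrices $C_i$ form a standard amorphic association scheme [5]. The only nonelementary external results needed for Theorem 6.3 and Corollary 6.4 are Minsky's theorem, Dirichlet's theorem on primes in progressions, and the *dpsd* property of $F(M)$.
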